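# Benign overfitting in leaky ReLU networks via a ghost sample

Claude

*Autonomous unpublished manuscript*

## Abstract

A model overfits benignly if it fits corrupted training labels exactly and nevertheless predicts well on new data. Karhadkar, George, Murray, Montúfar and Needell proved that two-layer leaky ReLU networks can do so on a Gaussian mixture when the input dimension $d$ is only linear in the sample size $n$. With $k$ flipped labels and a strong enough signal, every approximately margin maximizing algorithm has test error $\exp(-\Omega(d/k))$. We give a short, elementary proof of this theorem at full strength and with explicit constants. We pair $r\asymp k$ clean training points with fresh points of the same class, and show that the fresh points are all misclassified with probability at most $e^{-d/4}$. The theorem follows on taking an $r$-th root. The proof needs no singular value estimates, no concentration inequality for the network and no decomposition of the trained weights into signal and noise. Its only probabilistic estimates are Chernoff bounds for chi-square and binomial variables.

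## 1 Introduction

Fitting noisy labels exactly might be expected to spoil a classifier, yet interpolating models often generalize well (Zhang et al., 2017; Belkin et al., 2019). Early proofs of this *benign overfitting* for shallow neural networks required nearly orthogonal inputs, which in the usual data models means $d=\Omega(n^2\log n)$. Karhadkar et al. (2024) reduced the requirement to $d=\Omega(n)$. Their main theorem covers every algorithm that is *approximately margin maximizing*: it fits the data with margin one, using weights whose norm is at most a fixed multiple of that of the max-margin linear classifier. They also showed that gradient descent (GD) on the hinge loss is such an algorithm.

Their proof estimates the signal to noise ratio of the trained weights. It splits each neuron into a signal part and a noise part, controls these through the extreme singular values of the noise matrix, and passes to the test error with a concentration inequality for anisotropic random vectors.

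In this work we compare test points directly with training points. Two points of the same class differ only by noise, and a network of small norm cannot distinguish the two members of many such pairs at once. Since it is correct on the training member of each pair, it must be correct on at least one test member. This observation gives the exponential rate, and it identifies the $k$ in $\exp(-\Omega(d/k))$ with the order of the number of pairs needed.

### 1.1 Summary of contributions

Our theorems are numbered as in the arXiv version of Karhadkar et al. (2024).

- In Theorem 3.1 we recover the convergence and approximate margin maximization of GD from a single decreasing distance.
- In Theorem 3.2 we recover the main benign overfitting theorem. Its proof is our main contribution, and is contained in full in Appendices A, B and C.2. It uses only that the activation is 1-Lipschitz, and it allows the flipped labels to be chosen adversarially.
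- In Theorems 3.3 and 3.4 we recover, for completeness, the two accompanying lower bounds, with the leaky parameter removed from their hypotheses. Here we condense the original method and use one standard singular value bound. Theorems 3.1 and 3.2 do not depend on this part.

### 1.2 Related work

Benign overfitting is best understood for linear models, both in regression (Bartlett et al., 2020; Koehler et al., 2021; Barzilai and Shamir, 2026) and in classification (Chatterji and Long, 2021). For shallow networks, Frei et al. (2022) analyze GD with a smoothed leaky ReLU, Frei et al. (2023) argue from the KKT conditions of margin maximization, and George et al. (2023) treat ReLU networks with the hinge loss. These three works use near orthogonality. Hashimoto (2025) goes beyond it for the exponential loss, in a mixture model without flipped labels.

The closest work is Karhadkar et al. (2024), whose proof of Theorem 3.2 is the only earlier one we know. From it we keep the form of the linear separator in Appendix B, the neuron-by-neuron Lipschitz bound and the use of label balance.

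Our other tools are classical. Ghost samples go back to Vapnik and Chervonenkis (1971). Reading a power of the error as the probability that several fresh points are all misclassified is the moment method used for sample compression schemes; see Zhivotovskiy (2017). Measuring a network by the sum of the norms of its neurons is standard (Neyshabur et al., 2015). The projection in Appendix A is the usual derivation of the law of an inverse Wishart quadratic form (Muirhead, 1982, Section 3.2).

Finally, our proof of Theorem 3.1 is the distance form of the perceptron argument (Agmon, 1954; Motzkin and Schoenberg, 1954), with the comparison direction of Brutzkus et al. (2018). Ji and Telgarsky (2020) use a similar potential for ReLU networks.

## 2 Preliminaries

The setting is that of Karhadkar et al. (2024). We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

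### 2.1 Data model

**Definition 2.1.** Fix a unit vector $v\in\mathbb R^d$ and $\gamma\in(0,1)$, and put $\tau=\sqrt{1-\gamma}$ and $P=I_d-vv^T$.

1. The true labels $y_1,\dots,y_n$ are uniform on $\{\pm1\}$ and the noise vectors $n_1,\dots,n_n$ have law $\mathcal N(0,P/d)$, all independently.
2. The inputs are $x_i=\sqrt\gamma\,y_iv+\tau n_i$. The matrices $X,N\in\mathbb R^{n\times d}$ have rows $x_i$ and $n_i$ respectively.
3. A set $\mathcal B\subseteq[n]$ of size $k$ is chosen independently of the true labels. The observed label $\hat y_i$ is $-y_i$ for $i\in\mathcal B$ and $y_i$ otherwise. Points outside $\mathcal B$ are called *clean*.
4. The test pair $(x,y)$ has the law of $(x_1,y_1)$ and is independent of the training data.

A data set is *linearly separable* if some $w$ satisfies $\hat y_i\langle w,x_i\rangle\ge1$ for all $i$. The shortest such vector is the *max-margin linear classifier* $w^*$. If $d>n$, then $N$ has rank $n$ almost surely, so $Nz=\hat y$ has a solution $z\perp v$, and $z/\tau$ separates the data.

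### 2.2 Architecture and learning algorithm

For $\alpha\in(0,1]$ let $\sigma(t)=\max(t,\alpha t)$. Set $\dot\sigma(t)=1$ for $t\ge0$ and $\dot\sigma(t)=\alpha$ for $t<0$. A matrix $W\in\mathbb R^{2m\times d}$ with rows $w_j$ defines a network and its test error,

$$
f(W,x)=\sum_{j=1}^{2m}(-1)^j\sigma(\langle w_j,x\rangle),\qquad \operatorname{err}(W)=\mathbb P\big(yf(W,x)\le0\big).
$$

The probability is over the test pair, with $W$ held fixed. Since $\sigma$ is 1-Lipschitz,

$$
|f(W,x)-f(W,x')|\le\sum_j|\langle w_j,x-x'\rangle|. \tag{1}
$$

GD on the hinge loss $\sum_i\max\{0,1-\hat y_if(W,x_i)\}$ with step size $\eta>0$ is the iteration

$$
w_j^{(t+1)}=w_j^{(t)}+\eta(-1)^j\sum_{i\in\mathcal F^{(t)}}\dot\sigma(\langle w_j^{(t)},x_i\rangle)\,\hat y_ix_i,
\qquad \mathcal F^{(t)}=\{i:\hat y_if(W^{(t)},x_i)<1\}. \tag{2}
$$

It terminates, with zero loss, when $\mathcal F^{(t)}$ is empty. We denote this algorithm by $\mathcal A_{GD}$ and always run it under the following condition.

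**Assumption 1.** We have $\eta\le 1/(mn\max_i\|x_i\|^2)$, and $\|w_j^{(0)}\|\le\sqrt\alpha/(m\min_i\|x_i\|)$ for every $j$.

### 2.3 Approximate margin maximization

**Definition 2.2.** An algorithm $\mathcal A$ is *approximately margin maximizing* with factor $M$ if, on every linearly separable data set, its output $W=\mathcal A(X,\hat y)$ satisfies

$$
\hat y_if(W,x_i)\ge1\quad\text{for all }i\in[n],\qquad \|W\|_F\le M\|w^*\|.
$$

The least such factor is denoted by $|\mathcal A|$.

## 3 Main results

The first theorem shows that GD interpolates the data and satisfies Definition 2.2.

**Theorem 3.1.** *Under Assumption 1, GD terminates on every linearly separable data set after at most $25\|w^*\|^2/(4\eta\alpha^2m)$ steps. It is approximately margin maximizing, with*

$$
|\mathcal A_{GD}|\le\frac{8}{\alpha\sqrt{2m}}.
$$

The proof is in Appendix C.1. The remaining results concern data drawn as in Definition 2.1. The next one is the main theorem.

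**Theorem 3.2.** *Let $\mathcal A$ be approximately margin maximizing, let $W=\mathcal A(X,\hat y)$, and put*

$$
K=(1+m|\mathcal A|^2)\,(k+1/\gamma).
$$

*If $d\ge10n$ and $n\ge5000K$, then with probability at least $1-3e^{-n/8}$ over the training data,*

$$
\operatorname{err}(W)\le\exp\left(-\frac{d}{5000K}\right).
$$

*In particular, let $\delta\in(0,1)$ and suppose that*

$$
n\ge16\log\frac1\delta,\qquad d\ge10n,\qquad k\le\frac{n}{10^4(1+m|\mathcal A|^2)},\qquad\gamma\ge\frac1k.
$$

*Then with probability at least $1-\delta$,*

$$
\operatorname{err}(W)\le\exp\left(-\frac{d}{10^4\,k(1+m|\mathcal A|^2)}\right).
$$

The second statement is Theorem 3.2 of Karhadkar et al. (2024) with explicit constants, which we have not optimized. The proof is in Appendix C.2. Theorem 3.1 gives $1+m|\mathcal A_{GD}|^2\le33/\alpha^2$, so the two theorems together yield benign overfitting for GD.

**Corollary 3.2.1.** *Suppose that Assumption 1 holds, $n\ge16\log(1/\delta)$, $d\ge10n$, $k\le10^{-6}\alpha^2n$ and $\gamma\ge1/k$.*

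1. *Almost surely, GD terminates at a network $W$ with zero training loss.*
2. *With probability at least $1-\delta$, we have $\operatorname{err}(W)\le\exp(-10^{-6}\alpha^2d/k)$.*

For fixed $\alpha$, the order $d/k$ of the exponent cannot be improved.

**Theorem 3.3.** *Suppose that Assumption 1 holds, $d\ge10n$ and $k\ge160^2$. With probability at least $1-4e^{-k/16}$, the output $W$ of GD satisfies*

$$
\operatorname{err}(W)\ge\exp\left(-\frac{4100\,d}{\alpha k}\right).
$$

When the signal is weak, GD still interpolates, but the overfitting is no longer benign.

**Theorem 3.4.** *Suppose that Assumption 1 holds, $n\ge120^2$, $d\ge10n$ and $\gamma\le1/(256d)$.*

1. *Almost surely, GD terminates at a network $W$ with zero training loss.*
2. *With probability at least $1-2e^{-d/128}$, we have $\mathbb P(yf(W,x)<0\mid X,\hat y)\ge1/8$.*

These two theorems are proved in Appendix C.3. They imply the original versions, which assume $k=\Omega(\log(1/\delta)+1/\alpha)$ and $\gamma=O(\alpha^3/d)$ respectively.

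## 4 Approximate margin maximization and generalization: insight from a ghost sample

We now outline the proof of Theorem 3.2. It tests the noise matrix against finitely many vectors only. Call $N$ *regular* if every $u\in\{-1,0,1\}^n$ satisfies both of the following.

- **(R1)** $\|N^Tu\|\le2\|u\|$.
- **(R2)** There is a vector $z\perp v$ with $Nz=u$ and $\|z\|\le3\|u\|$.

**Lemma 4.1.** *If $d\ge10n$, then $N$ is regular with probability at least $1-e^{-d/4}$.*

For a fixed $u$, each condition follows from a bound on one chi-square variable. The lemma is then a union bound, carried out in Appendix A. Write $R=\sum_j\|w_j\|$. The rest of the argument has three steps.

**1. Bound the size of the network.** The signal direction fits the true labels, and (R2) corrects the $k$ flipped ones. Approximate margin maximization then gives $\tau^2R^2=O(K)$.

**2. Pair clean points with ghost points.** Take $r$ clean training points of one class, and redraw their noise from an independent copy $N'$ of $N$. If all $r$ new points are misclassified, the output of the network changes by at least $r$ in total. If $N$ and $N'$ are both regular, then (1) and (R1) limit the total change to $4\tau R\sqrt r$. These two statements are incompatible once $r>16\tau^2R^2$.

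**3. Take a root.** Let $p$ be the test error on that class. The new points are all misclassified with probability $p^r$, and by Step 2 this forces $N'$ to be irregular. Hence $p\le e^{-d/(4r)}$, and Step 1 lets us take $r=O(K)$.

### 4.1 From signal to noise ratios to ghost samples

The original proof of Theorem 3.2 rests on seven lemmas and imports three theorems of high-dimensional probability. The table records what becomes of its main ingredients.

| Karhadkar et al. (2024) | Present proof |
|---|---|
| Smallest singular value (Rudelson and Vershynin, 2009) | Lower chi-square tail and a union bound |
| Largest singular value (Vershynin, 2018, Theorem 4.4.5) | Upper chi-square tail and a union bound |
| Splitting each neuron, and a case analysis to bound the signal activation | Not needed, as the signal cancels within each pair |
| Anisotropic concentration at the test point (Vershynin, 2018, Theorem 6.3.2) | Not needed, as Lemma 4.1 also applies to $N'$ |

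## 5 Conclusion

Benign overfitting with $d=\Omega(n)$ follows from one elementary property of the noise, used once for the training sample and once for a ghost sample. The exponent of the test error is the dimension divided by the number of pairs that the network is too small to distinguish simultaneously.

The argument shares some limitations with the original. It needs linearly separable training data, and the lower bounds rely on the form of the GD iterates. It would be interesting to know whether pairing is also useful when $d<n$, where a nonlinear interpolant would have to replace the linear separator.

## References

- S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.* 6, 1954.
- P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020.
- D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
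- M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS* 116, 2019.
- A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.
- N. S. Chatterji and P. M. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR* 22, 2021.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
- S. Frei, N. S. Chatterji and P. L. Bartlett. Benign overfitting without linearity: neural network classifiers trained by gradient descent for noisy linear data. *COLT*, 2022.
- S. Frei, G. Vardi, P. L. Bartlett and N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. *COLT*, 2023.
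- E. George, M. Murray, W. Swartworth and D. Needell. Training shallow ReLU networks on noisy data using hinge loss: when do we overfit and is it benign? *NeurIPS*, 2023.
- I. Hashimoto. Directional convergence, benign overfitting of gradient descent in leaky ReLU two-layer neural networks. arXiv:2505.16204, 2025.
- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- K. Karhadkar, E. George, M. Murray, G. Montúfar and D. Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. *NeurIPS*, 2024. arXiv:2403.06903.
- F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.
- T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.* 6, 1954.
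- R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62, 2009.
- V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.
- N. Zhivotovskiy. Optimal learning via local entropies and sample compression. *COLT*, 2017. arXiv:1706.01124.

## Appendix A. Preliminaries on random vectors

For $t<1/2$ we have $\mathbb E\,e^{t\chi_p^2}=(1-2t)^{-p/2}$. When $d\ge10n$, Markov's inequality with $t=1/4$ and $t=-4$ gives

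$$
\mathbb P(\chi^2_{d-1}\ge4d)\le e^{-d}2^{d/2}\le e^{-d/2},\qquad
\mathbb P(\chi^2_{d-n}\le d/9)\le e^{4d/9}3^{-9d/10}\le e^{-d/2}. \tag{3}
$$

We also use Hoeffding's inequality for $\ell$ independent uniform signs:

$$
\mathbb P(\text{each sign occurs at least }\ell/4\text{ times})\ge1-2e^{-\ell/8}. \tag{4}
$$

**Proof of Lemma 4.1.** Both conditions are trivial for $u=0$, so fix $u\ne0$. Put

$$
g=N^Tu,\qquad H=\{N^Tq:q\perp u\}\subseteq v^\perp,
$$

and let $h$ be the component of $g$ orthogonal to $H$.

The vector $g$ has law $\mathcal N(0,\|u\|^2P/d)$. It is independent of $H$, since it is uncorrelated with the jointly Gaussian vectors $N^Tq$ for $q\perp u$. Moreover, $\dim H=n-1$ almost surely and $\dim v^\perp=d-1$. Therefore

$$
d\|g\|^2/\|u\|^2\sim\chi^2_{d-1},\qquad d\|h\|^2/\|u\|^2\sim\chi^2_{d-n}.
$$

By (3), we have $\|g\|\le2\|u\|$ and $\|h\|\ge\|u\|/3$, except with probability at most $2e^{-d/2}$.

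The first inequality is (R1). For (R2), take $z=\|u\|^2h/\|h\|^2$, so that $z\perp v$ and $\|z\|\le3\|u\|$. For $q\perp u$ we have $\langle Nz,q\rangle=\langle z,N^Tq\rangle=0$, while $\langle Nz,u\rangle=\langle z,g\rangle=\|u\|^2$. Hence $Nz=u$.

A union bound over $u$ bounds the failure probability by $2\cdot3^ne^{-d/2}\le e^{2n-d/2}\le e^{-d/4}$. ∎

## Appendix B. Upper bounding the norm of the max-margin classifier

**Lemma B.1.** *If $N$ is regular, then the data are linearly separable and $\tau^2\|w^*\|^2\le1/\gamma+36k$.*

**Proof.** The vector with entries $u_i=(\hat y_i-y_i)/2$ lies in $\{-1,0,1\}^n$ and has $\|u\|^2=k$. Take $z$ from (R2) and put $w=v/\sqrt\gamma+2z/\tau$. Then $\langle w,x_i\rangle=y_i+2u_i=\hat y_i$ for every $i$, and

$$
\tau^2\|w^*\|^2\le\tau^2\|w\|^2=\tau^2/\gamma+4\|z\|^2\le1/\gamma+36k.\qquad∎
$$

## Appendix C. Leaky ReLU networks

### C.1 Training dynamics

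**Proof of Theorem 3.1.** Let $U$ be the matrix with rows $(-1)^j\,3w^*/(2\alpha m)$. We show that each step moves the weights closer to $U$.

Write (2) as $W^{(t+1)}=W^{(t)}+\eta\sum_{i\in\mathcal F}G_i$, where $\mathcal F=\mathcal F^{(t)}$ and $G_i$ has rows $(-1)^j\dot\sigma(\langle w_j^{(t)},x_i\rangle)\hat y_ix_i$. For $i\in\mathcal F$,

$$
\langle G_i,W^{(t)}\rangle=\hat y_if(W^{(t)},x_i)<1,\qquad
\langle G_i,U\rangle\ge3,\qquad
\|G_i\|_F^2\le2m\|x_i\|^2\le\frac2{\eta n}.
$$

The first relation uses $\sigma(s)=s\dot\sigma(s)$. The second uses $\dot\sigma\ge\alpha$ and $\hat y_i\langle w^*,x_i\rangle\ge1$. The third uses Assumption 1. Expanding the square, and using $|\mathcal F|\le n$,

$$
\|W^{(t+1)}-U\|_F^2-\|W^{(t)}-U\|_F^2\le-4\eta|\mathcal F|+\frac{2\eta|\mathcal F|^2}{n}\le-2\eta|\mathcal F|. \tag{5}
$$

Put $\rho=\|w^*\|/(\alpha\sqrt{2m})$, so that $\|U\|_F=3\rho$. Since $\|w^*\|\,\|x_i\|\ge1$ for all $i$, Assumption 1 gives $\|W^{(0)}\|_F\le2\rho$. Thus $\|W^{(0)}-U\|_F\le5\rho$.

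By (5), GD terminates within $25\rho^2/(2\eta)$ steps, and every iterate has norm at most $\|U\|_F+5\rho=8\rho$. These are the stated bounds. ∎

### C.2 Benign overfitting

The following lemma is the ghost sample argument. The training data and the weights are fixed throughout it.

**Lemma C.1.** *Let $d\ge10n$ and let $N$ be regular. Let $W$ be any weight matrix, put $R=\sum_j\|w_j\|$, and let $r>16\tau^2R^2$ be an integer. Suppose that for each $s\in\{\pm1\}$ at least $r$ indices $i$ satisfy $y_i=s$ and $sf(W,x_i)\ge1$. Then*

$$
\operatorname{err}(W)\le e^{-d/(4r)}.
$$

**Proof.** Fix $s$ and a set $S$ of $r$ such indices. Let $p_s$ be the test error conditional on $y=s$. Draw an independent noise matrix $N'$ as in Definition 2.1, and put $x_i'=\sqrt\gamma\,sv+\tau n_i'$ for $i\in S$. These are independent test points of class $s$, so the event

$$
E=\{sf(W,x_i')\le0\text{ for all }i\in S\}
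$$

has probability $p_s^r$.

Suppose that $E$ occurs and $N'$ is regular. Let $u_j\in\{-1,0,1\}^n$ have entries $\operatorname{sign}\langle w_j,n_i-n_i'\rangle$ for $i\in S$, and zero elsewhere. Then $\|u_j\|\le\sqrt r$. By (1), and by (R1) for both matrices,

$$
\begin{aligned}
r&\le\sum_{i\in S}|f(W,x_i)-f(W,x_i')|
\le\tau\sum_j\sum_{i\in S}|\langle w_j,n_i-n_i'\rangle|\\
&=\tau\sum_j\langle w_j,(N-N')^Tu_j\rangle
\le4\tau R\sqrt r .
\end{aligned}
$$

This contradicts the choice of $r$. So $E$ implies that $N'$ is not regular, and Lemma 4.1 gives $p_s^r\le e^{-d/4}$. Finally, $\operatorname{err}(W)=(p_1+p_{-1})/2$. ∎

**Proof of Theorem 3.2.** By Lemma 4.1 and (4), with probability at least $1-e^{-d/4}-2e^{-n/8}\ge1-3e^{-n/8}$ the matrix $N$ is regular and each true label occurs at least $n/4$ times. Assume this event.

By Cauchy–Schwarz, Definition 2.2 and Lemma B.1,

$$
16\tau^2R^2\le32m\tau^2\|W\|_F^2\le1152\,m|\mathcal A|^2(k+1/\gamma).
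$$

Take $r=\lfloor16\tau^2R^2\rfloor+1$. As $1/\gamma>1$, we have $r+k\le1152K\le n/4$. Each class therefore contains at least $r$ clean points, and the network fits these with margin at least one. Lemma C.1 gives

$$
\operatorname{err}(W)\le e^{-d/(4r)}\le e^{-d/(5000K)}.
$$

Under the hypotheses of the second statement, $1\le K\le2k(1+m|\mathcal A|^2)\le n/5000$. The first statement thus applies, and $n\ge5000$ gives $3e^{-n/8}\le e^{-n/16}\le\delta$. ∎

The event used in this proof depends only on $N$ and the true labels. The conclusion therefore holds simultaneously for all sets $\mathcal B$ of size $k$.

### C.3 Lower bounds and non-benign overfitting

In this subsection $W$ is the output of GD, and we abbreviate $f(W,\cdot)$ to $f$. Following Karhadkar et al. (2024), we pass to the linear part of the network and compare the update coefficients of different neurons. Put

$$
\mu=\sqrt\gamma\,v,\qquad w=\sum_j(-1)^jw_j,\qquad a=\langle w,\mu\rangle,\qquad b=\tau\|Pw\|.
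$$

Then $f(x)-f(-x)=(1+\alpha)\langle w,x\rangle$. So if $y\langle w,x\rangle<0$, the network has negative margin on at least one of $(x,y)$ and $(-x,-y)$. These pairs have the same law, and $y\langle w,x\rangle\sim\mathcal N(a,b^2/d)$. With $\Phi$ the standard normal distribution function, it follows that

$$
\mathbb P(yf(x)<0)\ge\tfrac12\,\mathbb P(y\langle w,x\rangle<0)=\tfrac12\,\Phi(-a\sqrt d/b), \tag{6}
$$

where the last equality holds when $b>0$.

We use the following result (Davidson and Szarek, 2001, Theorem II.13). If $n\le p$ and $t>0$, then with probability at least $1-2e^{-t^2/2}$ all singular values of an $n\times p$ standard Gaussian matrix lie in $[\sqrt p-\sqrt n-t,\ \sqrt p+\sqrt n+t]$. Taking $p=d-1$ and $t=\sqrt d/8$ shows that, for $d\ge10n$, with probability at least $1-2e^{-d/128}$,

$$
\tfrac12\|q\|\le\|N^Tq\|\le2\|q\|\qquad\text{for all }q\in\mathbb R^n. \tag{7}
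$$

**Lemma C.2.** *Assume (7) and put $D=20+4b/\sqrt\alpha$.*

1. *Every nonempty $S\subseteq[n]$ contains an index $i$ with $|f(x_i)-f(y_i\mu)|\le2D/\sqrt{|S|}$.*
2. *If $\gamma\le\min(1/2,1/n)$, then $\sum_j|\langle w_j,\mu\rangle|\le\sqrt{\alpha\gamma}\,D$.*

**Proof.** By (7), $\|x_i\|\ge1/2$ for all $i$, so Assumption 1 gives $\sum_j\|w_j^{(0)}\|\le4\sqrt\alpha$. Summing (2) over time,

$$
w_j=w_j^{(0)}+(-1)^j\sum_ic_{ij}\hat y_ix_i,
$$

where $c_{ij}\ge\alpha c_{il}\ge0$ for all $i,j,l$, because $\alpha\le\dot\sigma\le1$.

Let $c_j=(c_{ij})_{i\in[n]}$ and $c=\sum_jc_j$. Then $\langle c_j,c_l\rangle\ge\alpha\max(\|c_j\|^2,\|c_l\|^2)\ge\alpha\|c_j\|\|c_l\|$. Summing over $j$ and $l$ gives $\sum_j\|c_j\|\le\|c\|/\sqrt\alpha$.

Since $Px_i=\tau n_i$, the lower bound in (7) gives $b\ge\tau^2\|c\|/2-4\sqrt\alpha$, that is,

$$
\tau^2\|c\|\le2b+8\sqrt\alpha. \tag{8}
$$

The upper bound in (7) then gives

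$$
\tau\sum_j\|Pw_j\|\le4\sqrt\alpha+2\tau^2\|c\|/\sqrt\alpha\le D.
$$

By (1), Cauchy–Schwarz and (7),

$$
\sum_{i\in S}|f(x_i)-f(y_i\mu)|\le\tau\sqrt{|S|}\sum_j\|NPw_j\|\le2D\sqrt{|S|},
$$

which proves the first claim. For the second, use $\langle x_i,\mu\rangle=\gamma y_i$, followed by $\gamma n\le1$, $\tau^2\ge1/2$ and (8):

$$
\sum_j|\langle w_j,\mu\rangle|\le4\sqrt{\alpha\gamma}+\gamma\sqrt n\,\|c\|\le\sqrt\gamma\,(20\sqrt\alpha+4b)=\sqrt{\alpha\gamma}\,D.\qquad∎
$$

Both remaining proofs use the following consequence of the definition of $D$:

$$
D\ge40\quad\Longrightarrow\quad b>0\ \text{ and }\ D\le8b/\sqrt\alpha. \tag{9}
$$

**Proof of Theorem 3.3.** Assume that (7) holds and that each true label occurs at least $k/4$ times in $\mathcal B$. Since $\mathcal B$ is independent of the true labels and $d\ge10k$, (4) shows that this has probability at least $1-4e^{-k/16}$.

If $a<0$, the inequality in (6) gives $\operatorname{err}(W)\ge1/4$, which suffices. Suppose then that $a\ge0$. As $f(\mu)-f(-\mu)=(1+\alpha)a$, some sign $s$ has $sf(s\mu)\ge a/2$. On the set $S=\{i\in\mathcal B:y_i=s\}$ we have $sf(x_i)\le-1$, so Lemma C.2 gives

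$$
1+a/2\le4D/\sqrt k.
$$

Hence $D\ge\sqrt k/4\ge40$, and (9) gives $a\le8D/\sqrt k\le64b/\sqrt{\alpha k}$.

For $t\ge0$, integrating the normal density over $[t,t+1]$ shows that $\frac12\Phi(-t)\ge e^{-t^2-3}$. Apply this in (6) with $t=64\sqrt{d/(\alpha k)}$. Since $d/(\alpha k)\ge1$, the theorem follows. ∎

**Proof of Theorem 3.4.** The first assertion follows from almost sure separability and Theorem 3.1. For the second, assume (7). Both $|a|$ and $|f(\pm\mu)|$ are at most $\sum_j|\langle w_j,\mu\rangle|$. Lemma C.2 with $S=[n]$ therefore gives an index $i$ with

$$
1\le|f(x_i)|\le\sqrt{\alpha\gamma}\,D+2D/\sqrt n\le3D/\sqrt n.
$$

Thus $D\ge\sqrt n/3\ge40$, and (9) gives $|a|\le\sqrt{\alpha\gamma}\,D\le8\sqrt\gamma\,b$. It follows that $a\sqrt d/b\le8\sqrt{\gamma d}\le1/2$. By (6),

$$
\mathbb P(yf(x)<0)\ge\tfrac12\Phi(-\tfrac12)\ge\tfrac18.\qquad∎
$$
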